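\documentclass[11pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm,booktabs,paralist}
\usepackage[text={6.75in,9.5in},centering]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\def\F{\mathbb{F}}
\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\U{\mathcal{U}}
\def\od{\stackrel{\mathrm{def}}{=}}
\def\CF{\mathrm{CF}}
\def\Lk{\operatorname{Lk}}

\begin{document}
\begin{center}
\textbf{\Large Canonical forms for which algebraic signatures decide convexity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
The \emph{canonical form} of a neural code lists the minimal relations $\bigcap_{i\in\sigma}U_i\subseteq\bigcup_{j\in\tau}U_j$ among its receptive fields. Some obstructions to convexity can be read directly from this list. We ask which bounds on $|\sigma|$ and $|\tau|$ ensure that there are no others. We prove that if every element of the canonical form is of the type $x_ix_j$, $x_i(1-x_j)$, or $x_i(1-x_j)(1-x_k)$, then the code is convex unless the canonical form contains a pair $x_i(1-x_j)(1-x_k)$ and $x_jx_k$. A convex code of this kind on $n$ neurons can be realized in $\R^n$. In the other direction, we show that also allowing $x_ix_j(1-x_k)$ produces a non-convex code with no local obstructions. Together these results answer the question completely when $|\tau|\le2$. In general they answer it up to the value of one integer, which remains open.

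\medskip
\noindent\textbf{Keywords:} convex codes, neural ideal, canonical form, local obstructions, clique complexes

\begin{small}
\tableofcontents
\end{small}

\section{Introduction}\label{sec:intro}

A neural code is \emph{convex} if it records the regions cut out by a family of open convex sets, such as the receptive fields of a population of place cells. Deciding convexity is NP-hard \cite{KLR}. On the other hand, every code is determined by its \emph{canonical form} \cite{ring}, a list of polynomials $\prod_{i\in\sigma}x_i\prod_{j\in\tau}(1-x_j)$, and simple patterns in this list sometimes settle the matter. For which canonical forms do they always settle it?

Curto, Gross, Jeffries, Morrison, Rosen, Shiu, and Youngs \cite{sigs} call such patterns \emph{algebraic signatures}. Their signatures of non-convexity each exhibit a local obstruction attached to a single element of the canonical form, and they call these obstructions \emph{$\CF$-detectable}. Most of their signatures of convexity are bounds on $|\sigma|$ and $|\tau|$; for instance, $|\tau|\le1$ forces convexity. They also consider the next bound, $|\tau|\le2$, and note that it admits a non-convex code with no local obstructions, found in \cite{LSW}. This leaves a gap between the two kinds of signature. Is there a class of codes, defined by bounds on $|\sigma|$ and $|\tau|$, that contains non-convex codes and in which every one of them has a $\CF$-detectable obstruction? In this paper, we show that within the range $|\tau|\le2$ there is exactly one such class.

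Section~\ref{sec:background} fixes notation and states the results we use. Section~\ref{sec:main} presents our three theorems, and Section~\ref{sec:examples} illustrates them. We construct convex realizations in Section~\ref{sec:convex} and a non-convex code in Section~\ref{sec:nonconvex}. Section~\ref{sec:classification} combines the two constructions into the classification and records what is left open.

\subsection{Background}\label{sec:background}

A \emph{code} on $n$ neurons is a family $\C$ of subsets of $[n]\od\{1,\dots,n\}$, called \emph{codewords}. We assume throughout that $\emptyset\in\C$ and that each neuron lies in some codeword. For sets $\U=\{U_1,\dots,U_n\}$ in $\R^d$, the code $\C(\U)$ consists of the sets $\{i\mid p\in U_i\}$ for $p\in\R^d$. If $\C=\C(\U)$ with every $U_i$ open and convex, then $\C$ is \emph{convex} and $\U$ is a \emph{convex realization}. We write $U_\sigma\od\bigcap_{i\in\sigma}U_i$. The subsets of codewords form the simplicial complex $\Delta(\C)$.

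\subsubsection*{The canonical form}
For disjoint $\sigma,\tau\subseteq[n]$, put $x_\sigma\od\prod_{i\in\sigma}x_i$. The polynomial $x_\sigma\prod_{j\in\tau}(1-x_j)\in\F_2[x_1,\dots,x_n]$ is a \emph{pseudo-monomial}, and we call $(|\sigma|,|\tau|)$ its \emph{shape}. We need the following facts from \cite{ring}. A pseudo-monomial lies in the \emph{neural ideal} $J_\C$ exactly when it vanishes on the indicator vectors of all codewords. If $\C=\C(\U)$, this says that $U_\sigma\subseteq\bigcup_{j\in\tau}U_j$. The pseudo-monomials of $J_\C$ that are minimal under divisibility make up the canonical form $\CF(J_\C)$, whose common zero set is $\C$. The monomials in $\CF(J_\C)$ correspond to the minimal non-faces of $\Delta(\C)$. By our conventions, every element of $\CF(J_\C)$ has $\sigma\ne\emptyset$ and degree at least two.

\subsubsection*{Local obstructions}
Suppose that $x_\sigma\prod_{j\in\tau}(1-x_j)\in J_\C$, where $\tau\ne\emptyset$ and $\sigma\cup\{j\}\in\Delta=\Delta(\C)$ for all $j\in\tau$. The pair $(\sigma,\tau)$ is a \emph{local obstruction} if the complex
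$$\Lk_\sigma(\Delta|_{\sigma\cup\tau})=\{\omega\subseteq\tau\mid\sigma\cup\omega\in\Delta\}$$
is not contractible. Convex codes have no local obstructions \cite{MRC}. Every element of $\CF(J_\C)$ with $\tau\neq\emptyset$ gives a pair $(\sigma,\tau)$ of the kind considered here, and $\C$ has a \emph{$\CF$-detectable} local obstruction if one of these pairs is a local obstruction \cite{sigs}. The simplest instance is signature A-1 of \cite{sigs}, in which $x_\sigma(1-x_j)(1-x_k)\in\CF(J_\C)$ and $x_\sigma x_jx_k\in J_\C$. The link then consists of two isolated points.

We use two further results on convex codes.

\begin{theorem}\cite[Theorem 1.3]{CGIK}\label{thm:monotone}
If $\D$ has a convex realization in $\R^d$ and $\D\subseteq\C\subseteq\Delta(\D)$, then $\C$ has a convex realization in $\R^{d+1}$.
\end{theorem}

\begin{theorem}\cite[Theorem 5.10]{CFS}\label{thm:collapsible}
If $\C$ is convex and $\sigma\in\Delta(\C)\setminus\C$, then the link of $\sigma$ in $\Delta(\C)$ is collapsible.
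\end{theorem}

\subsection{Summary of main results}\label{sec:main}

\paragraph{Realizing convex codes.}
Our first theorem gives a class of codes in which signature A-1 is the only obstruction to convexity.

\begin{theorem}\label{thm:convex}
Let $\C$ be a code on $n$ neurons such that every element of $\CF(J_\C)$ has one of the forms
$$x_ix_j,\qquad x_i(1-x_j),\qquad x_i(1-x_j)(1-x_k).$$
Then the following are equivalent:
\begin{compactenum}[(1)]
\item $\C$ is convex,
\item $\C$ has no local obstructions,
\item $\C$ has no $\CF$-detectable local obstructions, and
\item there are no $i,j,k$ such that $x_i(1-x_j)(1-x_k)$ and $x_jx_k$ both lie in $\CF(J_\C)$.
\end{compactenum}
When these conditions hold, $\C$ has a convex realization in $\R^n$.
\end{theorem}

The closest earlier result concerns \emph{degree two} codes, in which only the first two forms occur. These are closed under intersection and hence convex \cite{sigs}, and Jeffs, Siegel, Staudinger, and Wang realize them by boxes \cite{JSSW}. More generally, a code is convex if it is \emph{max $\cap$-complete}, that is, if it contains all intersections of its maximal codewords \cite{CGIK}. The equivalence of (1) and (2) was known for codes on at most four neurons \cite{MRC}, codes whose codewords have size at most two \cite{sparse}, codes with at most three maximal codewords \cite{JSS}, and certain codes with four \cite{four}. Example~\ref{ex:family} gives codes covered by Theorem~\ref{thm:convex} and by none of these results. The linear bound on the dimension contrasts with the class $|\tau|\le1$, where the dimension needed can be exponential in $n$ \cite{Jeffs}.

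\paragraph{Constructing non-convex codes.}
There are two other cubic shapes, $x_ix_jx_k$ and $x_ix_j(1-x_k)$. It is easy to see that Theorem~\ref{thm:convex} fails if the first is allowed (Example~\ref{ex:cubic}). The second takes more work. In particular, the non-convex code of \cite{LSW} does not serve, because its canonical form contains cubic monomials.

\begin{theorem}\label{thm:nonconvex}
There is a non-convex code $\C$ with no local obstructions such that every element of $\CF(J_\C)$ has one of the forms
$$x_ix_j,\qquad x_i(1-x_j),\qquad x_i(1-x_j)(1-x_k),\qquad x_ix_j(1-x_k).$$
\end{theorem}

The proof uses a Ramsey property of the code to turn a convex realization into configurations of convex sets in lower and lower dimensions.

\paragraph{Classifying shapes.}
By a \emph{shape bound} we mean a subset $S$ of $\{(a,b)\in\mathbb{Z}^2\mid a\ge1,\ b\ge0\}$ that is closed downward in the coordinatewise order. A code \emph{obeys} $S$ if every element of its canonical form has its shape in $S$.

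\begin{definition}
A shape bound $S$ is \emph{decisive} if every code that obeys $S$ and has no $\CF$-detectable local obstructions is convex.
\end{definition}

The relevant shape bounds are
$$S_\cap\od\{(a,b)\mid b\le1\},\qquad S_\cup\od\{(a,b)\mid a=1\},\qquad S_q\od\{(2,0)\}\cup\{(1,b)\mid b\le q\}.$$
All codes obeying $S_\cap$ or $S_\cup$ are convex, by signatures B-4 and B-1 of \cite{sigs}. The codes in Theorem~\ref{thm:convex} are those obeying $S_2$.

\begin{theorem}\label{thm:classification}
\hfill
\begin{compactenum}[(i)]
\item A shape bound $S\subseteq\{(a,b)\mid b\le2\}$ is decisive if and only if $S\subseteq S_\cap$ or $S\subseteq S_2$. Among these decisive bounds, $S_2$ is the only one obeyed by a non-convex code.
\item There is an integer $q\ge2$ such that an arbitrary shape bound is decisive if and only if it is contained in $S_\cap$, in $S_\cup$, or in $S_q$.
\end{compactenum}
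\end{theorem}

We do not determine the integer $q$ in part (ii).

\subsection{Examples illustrating the theorems}\label{sec:examples}

We abbreviate the codeword $\{1,2,4\}$ to $124$, and so on.

\begin{example}[Theorem~\ref{thm:convex}]\label{ex:small}
(a) The code $\{\emptyset,2,3,12,13\}$ has canonical form $\{x_2x_3,\ x_1(1-x_2)(1-x_3)\}$. It obeys $S_2$ and violates condition (4), so it is not convex.

\noindent (b) The code $\C_0=\{\emptyset,124,12,123,13,135\}$ has
$$\CF(J_{\C_0})=\{x_3x_4,\ x_2x_5,\ x_4x_5,\ x_4(1-x_2),\ x_5(1-x_3),\ x_1(1-x_2)(1-x_3)\}\cup\{x_i(1-x_1)\mid i\ne1\}.$$
Since $x_2x_3$ is absent, $\C_0$ is convex. It is not max $\cap$-complete, as $124\cap135\notin\C_0$.
\end{example}

\begin{example}[Theorem~\ref{thm:convex}]\label{ex:family}
Let $H$ be a graph with at least two vertices, and place a copy of $\C_0$ at each vertex. A codeword of $\C_H$ is obtained by choosing a clique of $H$, choosing a non-empty codeword at each of its vertices, and taking the union. The canonical form of $\C_H$ consists of the canonical forms of the copies and the monomials $x_ix_j$ with $i$ and $j$ in distinct non-adjacent copies. Indeed, given a pseudo-monomial divisible by none of these, one can build a codeword on which it is non-zero one copy at a time. So $\C_H$ satisfies condition (4) and is convex. It is not max $\cap$-complete, and it has $3^{|Q|}$ maximal codewords for each maximal clique $Q$ of $H$.
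\end{example}

\begin{example}[cubic monomials]\label{ex:cubic}
Let $\C=2^{[4]}\setminus\{1,14,234,1234\}$. Then
$$\CF(J_\C)=\{x_2x_3x_4,\ x_1(1-x_2)(1-x_3)\}.$$
The link $\Lk_1(\Delta|_{123})$ is an edge, so $\C$ has no $\CF$-detectable local obstructions. However, in any realization by open sets, $U_{14}$ is the disjoint union of the non-empty open sets $U_{124}$ and $U_{134}$. Thus $\C$ is not convex.
\end{example}

\section{Realizing convex codes}\label{sec:convex}

In this section we prove Theorem~\ref{thm:convex}. Section~\ref{sec:guarded} reduces it to a statement about graphs, Section~\ref{sec:offsets} proves a combinatorial lemma, and Section~\ref{sec:cones} builds the convex sets.

\subsection{Guarded triples}\label{sec:guarded}

Let $G$ be a graph on $[n]$. We regard every vertex as adjacent to itself, write $a\sim b$ for adjacency, and put
$$Z(a)\od\{b\in[n]\mid b\not\sim a\}.$$
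We say that $k$ \emph{dominates} $t$ if $Z(k)\subseteq Z(t)$, and that it does so \emph{strictly} if the inclusion is proper.

\begin{definition}\label{def:guarded}
A triple $(v;j,k)$ of vertices, not necessarily distinct, is \emph{guarded} if $j\sim k$, every neighbor of $v$ in $Z(j)$ is dominated by $k$, and every neighbor of $v$ in $Z(k)$ is dominated by $j$.
\end{definition}

These dominations are automatically strict: if $t\in Z(j)$, then $j\in Z(t)\setminus Z(k)$. The \emph{graph of a code} $\C$ is the 1-skeleton of $\Delta(\C)$, so that $a\sim b$ when some codeword contains both $a$ and $b$.

\begin{lemma}\label{lemma:guarded}
Suppose that $\C$ obeys $S_2$ and satisfies condition (4) of Theorem~\ref{thm:convex}. In the graph of $\C$,
\begin{compactenum}[(a)]
\item if $x_t(1-x_k)\in\CF(J_\C)$, then $k$ dominates $t$, and
\item if $x_v(1-x_j)(1-x_k)\in\CF(J_\C)$, then $(v;j,k)$ is guarded.
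\end{compactenum}
\end{lemma}

\begin{proof}
(a) Every codeword containing $t$ contains $k$, so every neighbor of $t$ is a neighbor of $k$.

(b) By condition (4), $x_jx_k\notin\CF(J_\C)$, and so $j\sim k$. By minimality, $x_v(1-x_k)\notin J_\C$. Let $t\sim v$ with $t\not\sim j$. A codeword containing $v$ and $t$ omits $j$, and hence contains $k$. It follows that $t\ne v$. Also $t\neq k$, since $k\sim j$. Therefore $x_vx_t(1-x_k)$ is a pseudo-monomial in $J_\C$. Its shape is not in $S_2$, so one of its quadratic divisors lies in $\CF(J_\C)$. This divisor is neither $x_vx_t$ nor $x_v(1-x_k)$. Hence it is $x_t(1-x_k)$, and $k$ dominates $t$ by (a). The same argument applies with $j$ and $k$ exchanged.
\end{proof}

We will show that a single family of convex sets respects all dominations and all guarded triples of a graph.

\begin{proposition}\label{prop:graph}
For every graph $G$ on $n\ge2$ vertices, there are bounded open convex sets $U_1,\dots,U_n\subseteq\R^{n-1}$ such that
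\begin{compactenum}[(R1)]
\item $U_a\cap U_b=\emptyset$ whenever $a\not\sim b$,
\item $U_c\ne\emptyset$ for every maximal clique $c$,
\item $U_t\subseteq U_k$ whenever $k$ dominates $t$, and
\item $U_v\subseteq U_j\cup U_k$ whenever $(v;j,k)$ is guarded.
\end{compactenum}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:convex}, assuming Proposition~\ref{prop:graph}]
The implications $(1)\Rightarrow(2)\Rightarrow(3)\Rightarrow(4)$ follow from Section~\ref{sec:background}, the last being signature A-1. Now assume (4). The case $n=1$ is trivial. For $n\ge2$, apply Proposition~\ref{prop:graph} to the graph of $\C$, and let $\D$ be the code of the resulting sets. By (R1), (R3), (R4), and Lemma~\ref{lemma:guarded}, every element of $\CF(J_\C)$ vanishes on $\D$. Hence $\D\subseteq\C$. Every codeword of $\C$ is a clique, so (R2) gives $\C\subseteq\Delta(\D)$. By Theorem~\ref{thm:monotone}, $\C$ has a convex realization in $\R^n$.
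\end{proof}

\subsection{Choosing the offsets}\label{sec:offsets}

For each non-adjacent pair $a,b$, we must decide where to separate $U_a$ from $U_b$. An integer $o(a,b)$ will record this choice, with larger values favoring $b$. The choices interact, because a set that helps to cover another cannot be made too small, and covering relations may form cycles. The next lemma makes all of the choices consistently.

\begin{lemma}\label{lemma:offsets}
For every graph $G$ there are integers $o(a,b)=-o(b,a)$, defined for $a\not\sim b$, with the following property. Let $(v;j,k)$ be guarded, and let $l\in Z(j)$ and $m\in Z(k)$.
\begin{compactenum}[(a)]
\item If $l\sim v$ and $m\sim v$, then $o(j,l)+o(k,m)<0$.
\item If $l\not\sim v$ and $m\sim v$, then $o(j,l)\le o(v,l)$ or $o(j,l)+o(k,m)<o(v,l)$.
\item If $l\not\sim v$ and $m\not\sim v$, then $o(j,l)\le o(v,l)$ or $o(k,m)\le o(v,m)$.
\end{compactenum}
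\end{lemma}

\begin{proof}
Number the vertices so that $|Z(1)|\le\dots\le|Z(n)|$. If $k$ strictly dominates $t$, then $k<t$. For each vertex $z$, put
$$\Lambda_z\od n\cdot5^{\,n+1-z}\qquad\text{and}\qquad w_z(a)\od|Z(a)\setminus Z(z)|<n.$$
The \emph{pivot} of a non-adjacent pair is the least vertex adjacent to exactly one of its members. Such a vertex exists, since either member qualifies. If the pair $a,b$ has pivot $z$, with $z\not\sim a$ and $z\sim b$, define
$$o(a,b)=-o(b,a)\od\Lambda_z+w_z(a).$$

Fix $v,j,k,l,m$ as in the statement. Let $T=\{j,k,l,m\}$ in case (a), and let $T=\{v,j,k,l,m\}$ in cases (b) and (c). Let $z$ be the least vertex adjacent to some but not all members of $T$. Both $j$ and $k$ have this property, so $z\le j$ and $z\le k$. Write $\Lambda=\Lambda_z$ and $w=w_z$. Call a member of $T$ \emph{near} if it is adjacent to $z$, and \emph{far} otherwise. Both kinds occur.

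A non-adjacent pair in $T$ has pivot $z$ if its members are of different kinds, and has a larger pivot otherwise. Since $\Lambda/5+n<\Lambda/2$, non-adjacent $a,b\in T$ satisfy
\begin{equation}\label{eq:sizes}
\begin{array}{ll}
o(a,b)=\Lambda+w(a)&\text{if $a$ is far and $b$ is near,}\\
o(a,b)=-\Lambda-w(b)&\text{if $a$ is near and $b$ is far,}\\
|o(a,b)|<\Lambda/2&\text{if $a$ and $b$ are of the same kind.}
\end{array}
\end{equation}
We record three facts. Each also holds with $(j,l)$ and $(k,m)$ exchanged.

\smallskip
\noindent(F1) \emph{If $v\in T$ is near, then $j$ is near.} Otherwise $z$ is a neighbor of $v$ in $Z(j)$. Then $k$ strictly dominates $z$, contradicting $z\le k$.

\smallskip
\noindent(F2) \emph{If $m\sim v$ and $j$ is far, then $m$ is far. If in addition $k$ is near, then $w(j)<w(m)$.} Indeed, $j$ dominates $m$, so $z\in Z(j)\subseteq Z(m)$. If $k$ is near, then $k$ lies in $Z(m)\setminus Z(z)$ but not in $Z(j)$.

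\smallskip
\noindent(F3) \emph{If $k$ is far, then $w(j)\le w(v)$.} Let $t\in Z(j)\setminus Z(z)$. If $t\sim v$, then $k$ dominates $t$, so $z\in Z(k)\subseteq Z(t)$, contrary to the choice of $t$. Hence $t\in Z(v)\setminus Z(z)$.

\medskip
\noindent(a) Suppose that $j$ is far and $l$ is near. By (F2) and its mirror image, $m$ is far and $k$ is near. Thus $o(j,l)+o(k,m)=w(j)-w(m)<0$. The case in which $k$ is far and $m$ is near is symmetric. In all other cases, both terms are less than $\Lambda/2$, and it suffices to show that one of them is at most $-\Lambda$. If neither is, then $j,l$ are of one kind and $k,m$ are of the other. By symmetry we may take $j$ far and $m$ near, which contradicts (F2).

\medskip
\noindent(b) If $v$ is near, then $j$ and $k$ are near by (F1). If $j$ is far, then $m$ is far by (F2). As both kinds occur in $T$, the following table covers every possibility. An asterisk means either kind. The last column follows from \eqref{eq:sizes} and the facts indicated.
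\begin{center}
\begin{small}
\begin{tabular}{cccccl}
$v$&$j$&$k$&$l$&$m$&Conclusion\\
\midrule
near&near&near&far&$*$&$o(j,l)=-\Lambda-w(l)=o(v,l)$\\
near&near&near&near&far&$o(j,l)+o(k,m)<-\Lambda/2<o(v,l)$\\
far&near&$*$&near&$*$&$o(j,l)<\Lambda/2<o(v,l)$\\
far&near&$*$&far&$*$&$o(j,l)\le-\Lambda<o(v,l)$\\
far&far&far&near&far&$o(j,l)=\Lambda+w(j)\le\Lambda+w(v)=o(v,l)$, by (F3)\\
far&far&near&near&far&$o(j,l)+o(k,m)=w(j)-w(m)<0<o(v,l)$, by (F2)\\
far&far&near&far&far&$o(j,l)+o(k,m)<-\Lambda/2<o(v,l)$\\
\bottomrule
\end{tabular}
\end{small}
\end{center}

\noindent(c) Here the roles of $(j,l)$ and $(k,m)$ are symmetric. If $v$ is near, then so are $j$ and $k$. We may then assume that $l$ is far, and $o(j,l)=o(v,l)$. If $v$ is far and one of $j,k$ is near, say $j$, then $o(j,l)<o(v,l)$ as in the third and fourth rows above. If $v,j,k$ are all far, we may assume that $l$ is near, and then $o(j,l)\le o(v,l)$ by (F3).
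\end{proof}

\subsection{Building the convex sets}\label{sec:cones}

Think of the coordinate $p_t$ of a point $p\in\R^n_{>0}$ as the strength of neuron $t$, and of the neurons in $Z(a)$ as the opponents of $a$. Roughly, $a$ will fire when each of its opponents faces stronger opposition than $a$ does, after adjusting by the offsets.

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
Take $o$ from Lemma~\ref{lemma:offsets}, and choose $M\ge0$ with $|o(a,b)|\le M$ for all $a\not\sim b$. Put $K=n^3$ and $\varepsilon=K^{-M-1}$, and let
$$X\od\{p\in\R^n_{>0}\mid p_t<\varepsilon p_k\text{ whenever $k$ strictly dominates $t$}\}.$$
For each $a$ with $Z(a)\ne\emptyset$, define two positive functions on $X$ by
$$y_a\od\max_{t\in Z(a)}p_t\qquad\text{and}\qquad s_a\od\frac1n\sum_{t\in Z(a)}p_t.$$
They satisfy $s_a\le y_a\le ns_a$. For every vertex $a$, let
$$V_a\od\{p\in X\mid s_b>K^{o(a,b)}y_a\text{ for all }b\in Z(a)\}.$$
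Since $s_b$ is linear and $y_a$ is a maximum of linear functions, $V_a$ is an open convex cone. We first verify (R1), (R2), and (R4) for these cones.

\medskip
\noindent(R1) If $a\not\sim b$, then a point of $V_a\cap V_b$ would satisfy
$$s_b>K^{o(a,b)}y_a\ge K^{o(a,b)}s_a>K^{o(a,b)+o(b,a)}y_b=y_b\ge s_b,$$
which is impossible.

\medskip
\noindent(R2) Let $c$ be a maximal clique and let $0<\eta<1$. Set $p_t=(\varepsilon/2)^{|Z(t)|}$ for $t\in c$, and $p_t=\eta\,(\varepsilon/2)^{|Z(t)|}$ for $t\notin c$. A vertex that dominates a member of $c$ is adjacent to all of $c$, and so belongs to $c$. It follows that $p\in X$. Now let $a\in c$ and $b\in Z(a)$. Then $y_a\le\eta$, because $Z(a)$ is disjoint from $c$. On the other hand $s_b\ge p_a/n$, and $p_a$ does not depend on $\eta$. So for small $\eta$, the point $p$ lies in $V_a$ for all $a\in c$.

\medskip
\noindent(R4) Let $(v;j,k)$ be guarded, and suppose that $p\in V_v\setminus(V_j\cup V_k)$. Since $p\in X$, there are $l\in Z(j)$ and $m\in Z(k)$ with
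\begin{equation}\label{eq:off}
s_l\le K^{o(j,l)}y_j\qquad\text{and}\qquad s_m\le K^{o(k,m)}y_k.
\end{equation}
We claim that $Z(v)\ne\emptyset$ and
\begin{equation}\label{eq:max}
\max(y_j,y_k)\le y_v.
\end{equation}
Choose $t\in Z(j)\cup Z(k)$ with $p_t=\max(y_j,y_k)$. By symmetry, assume $t\in Z(j)$. If $t\sim v$, then $k$ strictly dominates $t$. Using $k\in Z(m)$ and \eqref{eq:off}, we get
$$p_t<\varepsilon p_k\le\varepsilon ns_m\le\varepsilon K^{M+1}y_k=y_k\le p_t,$$
a contradiction. So $t\in Z(v)$, which proves the claim.

Next, if $m\sim v$, then $Z(j)\subseteq Z(m)$, and therefore
\begin{equation}\label{eq:transfer}
y_j\le y_m\le ns_m\le nK^{o(k,m)}y_k.
\end{equation}
In the same way, $l\sim v$ implies $y_k\le nK^{o(j,l)}y_j$. Up to exchanging $(j,l)$ and $(k,m)$, we are in one of the three cases of Lemma~\ref{lemma:offsets}.

In case (a), the last two inequalities give $y_j\le n^2K^{o(j,l)+o(k,m)}y_j\le y_j/n$, which is impossible.

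In case (b), combining \eqref{eq:off}, \eqref{eq:max}, and \eqref{eq:transfer} gives both
$$s_l\le K^{o(j,l)}y_v\qquad\text{and}\qquad s_l\le K^{o(j,l)+o(k,m)+1}y_v.$$
By the lemma, one of these two exponents is at most $o(v,l)$. Since $l\in Z(v)$, this contradicts $p\in V_v$.

In case (c), the inequalities \eqref{eq:off} and \eqref{eq:max} together with the lemma give $s_l\le K^{o(v,l)}y_v$ or $s_m\le K^{o(v,m)}y_v$. Either one contradicts $p\in V_v$.

\medskip
It remains to arrange (R3). Let $\Pi\cong\R^{n-1}$ be the hyperplane $p_1+\dots+p_n=1$, and define
$$U_a\od\Pi\cap\bigcap_{a'\text{ dominates }a}V_{a'}.$$
These sets are bounded, convex, and open in $\Pi$. They satisfy (R3) because domination is transitive, and (R1) because $U_a\subseteq V_a$. For (R2), rescale the point constructed above so that it lies in $\Pi$, and recall that $c$ contains every vertex that dominates one of its members.

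For (R4), let $(v;j,k)$ be guarded, and suppose that $p\in U_v\setminus(U_j\cup U_k)$. Then $p\notin V_{j'}\cup V_{k'}$ for some $j'$ dominating $j$ and some $k'$ dominating $k$. From $j\sim k$ we get $j'\sim k$, and then $j'\sim k'$. Since $Z(j')\subseteq Z(j)$ and $Z(k')\subseteq Z(k)$, the triple $(v;j',k')$ is guarded. Hence $p\in V_v\subseteq V_{j'}\cup V_{k'}$, a contradiction.
\end{proof}

\section{Constructing non-convex codes}\label{sec:nonconvex}

In this section we prove Theorem~\ref{thm:nonconvex}. With the shape $(2,1)$ available, a code can force every segment between two receptive fields to pass through a third. Arguments based on such segments appear in \cite{LSW,CGIK,JLY}. The difficulty here is that three segments forming a triangle would create a cubic monomial, so the contradiction has to come from a configuration without triangles.

\subsection{Betweenness systems}

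A \emph{triangle} in a hypergraph consists of three distinct edges meeting pairwise in three distinct vertices, its \emph{corners}. We call a hypergraph \emph{triangle-free} if it has no triangles and any two edges share at most one vertex.

\begin{definition}
A \emph{betweenness system} is a finite set $P$ of at least two \emph{points}, together with a family of three-element subsets called \emph{lines}, each having a distinguished \emph{middle} point. We write $(f,h,g)$ for a line with middle $h$ and \emph{ends} $f,g$. A subset of $P$ is \emph{saturated} if it contains the middle of every line whose two ends it contains. The system is \emph{indivisible} if $P$ is not the union of two proper saturated subsets.
\end{definition}

A \emph{model} of a betweenness system in $\R^d$ is a family $(W_p)_{p\in P}$ of pairwise disjoint non-empty open convex sets such that, for each line $(f,h,g)$, every segment from a point of $W_f$ to a point of $W_g$ meets $W_h$.

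\begin{lemma}\label{lemma:no-model}
An indivisible betweenness system has no model in any dimension.
\end{lemma}

\begin{proof}
Suppose that $(W_p)$ is a model in $\R^d$ with $d$ minimal. Then $d\ge1$, because $|P|\ge2$.

For any convex set $R$, the set $\{p\mid W_p\cap R\ne\emptyset\}$ is saturated. Suppose that $R$ is open and meets every $W_p$, and cut it by a hyperplane into two open pieces. Each $W_p$ meets at least one piece. By indivisibility, \emph{one of the two pieces meets every $W_p$}.

Begin with an open cube that meets every $W_p$, and halve it repeatedly, cycling through the coordinate directions. We obtain nested boxes with diameters tending to zero, each of which meets every $W_p$. So the closures of the $W_p$ have a common point, which we take to be the origin.

Since $W_p$ is open and convex and has the origin in its closure, $\lambda W_p\subseteq W_p$ for $0<\lambda\le1$. Thus the dilates $NW_p$ increase with $N=1,2,\dots$, and their union $W'_p$ is an open convex cone. For each $N$ the family $(NW_p)_{p\in P}$ is a model, and because the unions are increasing, $(W'_p)_{p\in P}$ is a model too. Apply the halving argument to this new model, with $R=\R^d$ and a hyperplane through the origin. It gives a non-zero linear functional $\varphi$ such that every $W'_p$ meets $\{\varphi>0\}$. Being a cone, every $W'_p$ then meets the hyperplane $\{\varphi=1\}$. These sections form a model in dimension $d-1$, a contradiction.
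\end{proof}

To build an indivisible system without triangles, we use a theorem of Erd\H{o}s and Hajnal \cite{EH}: for every $r\ge2$, there are finite $r$-uniform hypergraphs of arbitrarily large girth and chromatic number.

\begin{lemma}\label{lemma:system}
There is a triangle-free indivisible betweenness system.
\end{lemma}

\begin{proof}
Choose a triangle-free $8$-uniform hypergraph $H$ on a vertex set $B$ such that every $2$-coloring of $B$ has a monochromatic edge. Put $N=2|B|$. Start with the points of $B$, and for each edge $E$ of $H$ add the following points and lines. The new points are different for different edges.
\begin{itemize}
\item \emph{Chains.} Split $E$ into two sets $\{c_0,a_0,a_1,a_2\}$ and $\{c'_0,a'_0,a'_1,a'_2\}$. Add new points $c_1,\dots,c_N$ and the lines $\ell_t=(c_t,\,c_{t+1},\,a_{t\bmod3})$ for $0\le t<N$. Build a second chain in the same way from the primed points. The two chains are disjoint.
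\item \emph{Rungs.} For $1\le t\le N$, add a new point $d_t$ and the line $(c_t,d_t,c'_t)$.
\item \emph{Returns.} For each $b\in B\setminus E$, add a line $(d_t,b,d_{t'})$, using each point $d_t$ at most once.
\end{itemize}
Let $P$ be the set of all points.

A saturated set that contains an edge $E$ contains both chains of $E$, then the points $d_t$, and then all of $B$. It therefore contains every edge of $H$, and so it equals $P$. If $P$ is the union of two saturated sets, then one of them contains an edge of $H$. Hence the system is indivisible.

Two lines $\ell_t$ and $\ell_{t'}$ of one chain share a single point $c_s$ if $|t-t'|=1$, share a single point $a_i$ if $t\equiv t'\pmod3$, and are disjoint otherwise. Chain lines of different edges $E,E'$ can meet only in $E\cap E'$, which has at most one point. A rung or a return shares at most one point with any other line by construction. It remains to exclude triangles.

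Suppose that a triangle contains a return $(d_t,b,d_{t'})$ of $E$. We may assume that $d_t$ is a corner. Then the second side is the rung through $d_t$, and the third side passes through $c_t$ or $c'_t$, so it is a chain line of $E$. But such a line contains neither $b$ nor $d_{t'}$.

Suppose that a triangle contains a rung but no return. Its corners on the rung are $c_t$ and $c'_t$. The other two sides then belong to disjoint chains, which is impossible.

Finally, suppose that all three sides are chain lines. If they came from exactly two edges of $H$, those edges would share two points. If they came from three edges, $H$ would have a triangle. So they come from one edge, and hence from one chain. Each line of the chain contains only one $a_i$, so at least two corners are points $c_s$. The sides are then $\ell_{t-1},\ell_t,\ell_{t+1}$ for some $t$. But $\ell_{t-1}$ and $\ell_{t+1}$ are disjoint.
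\end{proof}

\subsection{The code of a betweenness system}

Fix a triangle-free betweenness system. The \emph{halves} of a line $(f,h,g)$ are the sets $\{f,h\}$ and $\{h,g\}$; each half lies in exactly one line. A \emph{cell} is a half or a singleton $\{p\}\subseteq P$. The neurons of our code are the cells and the lines, so every neuron is a subset of $P$. For each cell $\gamma$, let $c_\gamma$ be the set of neurons that contain $\gamma$, and put
$$\C_P\od\{\emptyset\}\cup\{c_\gamma\mid\gamma\text{ is a cell}\}.$$
For a non-empty set $\sigma$ of neurons, let $I(\sigma)\subseteq P$ be the intersection of its members. Then $\sigma\subseteq c_\gamma$ if and only if $\gamma\subseteq I(\sigma)$. In particular, $\sigma\in\Delta(\C_P)$ if and only if $I(\sigma)\neq\emptyset$.

\begin{lemma}\label{lemma:code}
Every element of $\CF(J_{\C_P})$ has shape $(2,0)$, $(1,1)$, $(2,1)$, or $(1,2)$, and $\C_P$ has no local obstructions.
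\end{lemma}

\begin{proof}
We first claim that if the members of $\sigma$ intersect pairwise, then $I(\sigma)$ is a cell or a line, and $I(\sigma)=I(\sigma')$ for some $\sigma'\subseteq\sigma$ with $|\sigma'|\le2$. This is clear if some member is a singleton. Otherwise each member lies in a unique line. If only one line occurs, then either the members are nested, or they include both halves and $I(\sigma)$ is the middle point. If several lines occur, then these lines meet pairwise, so they pass through a common point $p$ because the system is triangle-free. Any two members in different lines then intersect in exactly $\{p\}$, and so $I(\sigma)=\{p\}$. This proves the claim.

Now let $\phi=x_\sigma\prod_{\nu\in\tau}(1-x_\nu)$ be a pseudo-monomial in $J_{\C_P}$, and let $\Delta=\Delta(\C_P)$. There are three cases.

\smallskip
\noindent(1) $I(\sigma)=\emptyset$. By the claim, two members of $\sigma$ are disjoint. So $\phi$ has a divisor of shape $(2,0)$ in $J_{\C_P}$. Since $\sigma\notin\Delta$, the pair $(\sigma,\tau)$ is not a local obstruction.

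\smallskip
\noindent(2) $I(\sigma)$ is a cell $\gamma$. Since $\phi$ vanishes on $c_\gamma$, some $\nu\in\tau$ contains $\gamma$. Then $x_{\sigma'}(1-x_\nu)$ is a divisor of $\phi$ in $J_{\C_P}$, of shape $(1,1)$ or $(2,1)$. Moreover, $\Lk_\sigma(\Delta|_{\sigma\cup\tau})$ is a cone with apex $\nu$.

\smallskip
\noindent(3) $I(\sigma)$ is a line $\ell=(f,h,g)$, so that $\sigma=\{\ell\}$. Let $e=\{f,h\}$ and $e'=\{h,g\}$. Since $\phi$ vanishes on $c_e=\{e,\ell\}$ and $c_{e'}=\{e',\ell\}$, we have $e,e'\in\tau$. Every cell in $\ell$ lies in $e$ or $e'$, so $x_\ell(1-x_e)(1-x_{e'})$ is a divisor of $\phi$ in $J_{\C_P}$, of shape $(1,2)$. The complex $\Lk_\sigma(\Delta|_{\sigma\cup\tau})$ is the union of three simplices, spanned by the members of $\tau$ containing $f$, $h$, and $g$ respectively. The first two share only the vertex $e$, the last two share only $e'$, and the first and last are disjoint. So the link is contractible.
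\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Take the system from Lemma~\ref{lemma:system}. By Lemma~\ref{lemma:code}, we need only show that $\C_P$ is not convex. Suppose that $(U_\nu)$ is a convex realization, and put $W_p=U_\nu$ for the neuron $\nu=\{p\}$. These sets are non-empty and pairwise disjoint. For a line $\ell=(f,h,g)$ with halves $e=\{f,h\}$ and $e'=\{h,g\}$, the definition of $\C_P$ gives
$$W_f\subseteq U_e,\qquad W_g\subseteq U_{e'},\qquad U_e\cup U_{e'}=U_\ell,\qquad U_e\cap U_{e'}=W_h.$$
A segment from $W_f$ to $W_g$ lies in the convex set $U_\ell$. It is covered by the open sets $U_e$ and $U_{e'}$ and meets both, so by connectedness it meets $W_h$. Thus $(W_p)$ is a model, contradicting Lemma~\ref{lemma:no-model}.
\end{proof}

\section{Classifying shapes}\label{sec:classification}

The classification needs one more code. It is an instance of a construction of Chen, Frick, and Shiu \cite{CFS}.

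\begin{example}[large covers]\label{ex:dunce}
Let $\Gamma$ be the barycentric subdivision of a triangulation of the dunce hat, with vertex set $[N]$. It is a clique complex, and it is contractible but not collapsible \cite{Zeeman}. Let $\C$ consist of all faces of the cone over $\Gamma$ with apex $v$, except for $\{v\}$. Since $\{v\}$ is the only face missing from $\C$, and $\{v,i\}\in\C$ for every $i\in[N]$,
$$\CF(J_\C)=\{x_ix_j\mid i,j\in[N],\ \{i,j\}\notin\Gamma\}\ \cup\ \Big\{x_v\prod_{i\in[N]}(1-x_i)\Big\}.$$
So $\C$ obeys $S_N$. The link attached to the last element is $\Gamma$, and hence $\C$ has no $\CF$-detectable local obstructions. By Theorem~\ref{thm:collapsible}, $\C$ is not convex.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
A shape bound contained in a decisive one is decisive. The bounds $S_\cap$ and $S_\cup$ are decisive, since all codes obeying them are convex. The bound $S_2$ is decisive by Theorem~\ref{thm:convex}, and the bound $S_N$ of Example~\ref{ex:dunce} is not. So there is a largest integer $q\ge2$ for which $S_q$ is decisive.

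Let $S$ be a decisive bound contained in neither $S_\cap$ nor $S_\cup$. Being closed downward, $S$ contains $(1,2)$ and $(2,0)$, so $S\supseteq S_2$. Then $(3,0)\notin S$ by Example~\ref{ex:cubic}, and $(2,1)\notin S$ by Theorem~\ref{thm:nonconvex}. Hence $(2,0)$ is the only shape in $S$ with $a\ge2$. As $S$ does not contain $S_{q+1}$, we conclude that $S=S_r$ for some $2\le r\le q$. This proves (ii).

For (i), suppose that $S$ is decisive and that all of its shapes have $b\le2$. If $S\subseteq S_\cup$, then $S\subseteq S_2$. If $S$ lies in neither $S_\cap$ nor $S_\cup$, then $S=S_2$ by the previous paragraph. Only in this last case can a non-convex code obey $S$, and Example~\ref{ex:small}(a) shows that one does.
\end{proof}

Table~\ref{table:summary} collects these results.

\begin{table}[!ht]
\begin{center}
\begin{small}
\begin{tabular}{lll}
Shapes allowed in $\CF(J_\C)$&Convexity&Source\\
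\toprule
$S_\cap$ or $S_\cup$&always holds&\cite{sigs}\\
\midrule
$S_2$&holds if and only if signature A-1 is absent&Theorem~\ref{thm:convex}\\
\midrule
$S_2\cup\{(2,1)\}$&can fail with no local obstructions&Theorem~\ref{thm:nonconvex}\\
\midrule
$S_2\cup\{(3,0)\}$&can fail with no $\CF$-detectable local obstructions&Example~\ref{ex:cubic}\\
\midrule
$S_N$ for large $N$&can fail with no $\CF$-detectable local obstructions&Example~\ref{ex:dunce}, \cite{CFS}\\
\bottomrule
\end{tabular}
\end{small}
\caption{What the shapes in the canonical form imply about convexity.}
\label{table:summary}
\end{center}
\end{table}

Two questions remain open. The first is the value of $q$; we do not know whether $S_3$ is decisive. The second concerns the fourth row of the table. The code in Example~\ref{ex:cubic} does have a local obstruction, although not a $\CF$-detectable one. If monomials of every degree are added to the forms allowed in Theorem~\ref{thm:convex}, is a code with no local obstructions still convex?

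\end{document}
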